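# What the Last Greedy Step Certifies: Sharp Performance Bounds from Last-Step Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Conforti and Cornuéjols (1984) asserted that their greedy curvature bound for monotone submodular maximization survives when the curvature is measured only at the last greedy step. Van Over, Li, Chong, and Pezeshki showed that the proof is invalid but did not decide the inequality. We show that the inequality is false, and we determine what the last-step curvature $\alpha_G'$ does guarantee. Under a cardinality constraint, $\alpha_G'=0$ yields the ratio $e/(e+1)$, where optimality was asserted. For a matroid of rank $K$ in which every set of size $\theta K$ is feasible, we give a closed-form bound in $\theta$ and $\alpha_G'$ that holds for every $K$ and is sharp up to $O(1/K)$. For long horizons, the last step improves the guarantee exactly when $\alpha_G'<1-e^{1-2\theta}$. We also find the best horizon-independent bounds that use both greedy curvatures, for uniform matroids and for arbitrary matroids. All of the extremal examples are weighted coverage problems.

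## I. Introduction

The greedy scheme builds a solution $G_K$ in $K$ steps, each time adding the feasible element with the largest increment. Since an optimal solution $O_K$ is usually out of reach, one wants a lower bound on $f(G_K)/f(O_K)$ that can be read from the run. The greedy curvature $\alpha_G$ of [2] records the largest fraction of its initial value that a candidate loses during the run. It gives

$$
\frac{f(G_K)}{f(O_K)}\ge 1-\alpha_G\,\frac{K-1}{K}. \tag{1}
$$

Remark 3.4 of [2], as quoted in [1], asserts that (1) also holds for a constant $\alpha_G'$ that inspects only the elements still unselected at step $K$. Section V-B of [1] gives an example that violates an intermediate inequality of the proof. The greedy solution in that example is optimal, so the assertion itself is left open.

We ask a broader question: *how much does the last greedy step certify, and under which constraints does it certify anything?*

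**Main contributions:**

1. Theorem 1 gives the sharp guarantee in terms of $\alpha_G'$ and the girth-to-rank ratio of the matroid. Under a cardinality constraint, with $\eta=1/(1-\alpha_G')\le e$, it reads
$$
\frac{f(G_K)}{f(O_K)}\ge 1-\frac{1}{\eta+e\ln(e/\eta)} .
$$
2. The same theorem locates the threshold at which $\alpha_G'$ becomes useless. In particular, when the girth is at most half the rank, $\alpha_G'=0$ guarantees only $1/2$.
3. Theorem 2 gives the sharp gain from knowing $\alpha_G'$ in addition to $\alpha_G$.
4. We refute the assertion of [2] with small examples that have no ties. Proposition 3 shows that no polynomial-time algorithm attains the asserted ratio unless $\mathrm P=\mathrm{NP}$.
5. We give a sensor coverage problem on which Theorem 1 is stronger than the bound of [1] and the standard online bound.

## II. Previous Work

We group earlier guarantees by the information that they use.

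**Category 1. Bounds from the constraint.** The greedy ratio is at least $1-e^{-1}$ on uniform matroids [3] and at least $1/2$ on all matroids [4]. A bound in [2] interpolates between these values using the rank and the girth. The curvature-free cases (a) and (b) of Theorem 1 belong to that setting, and we claim no novelty for them.

**Category 2. Bounds from the whole function or the optimum.** Total curvature controls both the greedy scheme [2] and the best efficient algorithms [5]. It can equal one while $\alpha_G'=0$. Other refinements use the overlap of $G_K$ with $O_K$ [6], or the largest remaining increment relative to $f(O_K)$ [7]. The constant called greedy curvature in [8] is defined through an optimal solution and differs from those studied here.

**Category 3. Computable bounds.** In [1], the optimum is bounded by $B_s$, the sum over the greedy steps of the largest singleton value feasible at each step. The ratio $f(G_K)/B_s$ always dominates (1). Other computable bounds include the online bound [9], the curvature bounds reviewed in [10], and the dual bounds of [11], [12]. To our knowledge, no earlier work proves a nontrivial guarantee in terms of $\alpha_G'$.

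Our proofs start from the basic submodular inequality of [3]. Separating the greedy elements that lie in $O_K$ from those that do not is an idea of [2], developed in [6]. Matching a weighted sum of inequalities with an example is the factor-revealing method; see [2], [13].

**Organization:** Sections III and IV fix the setting and notation. Section V contains the results, their proofs, and the counterexamples. Section VI treats two applications, and Section VII concludes.

## III. Preliminaries

Let $(\mathbb S,\mathbb X)$ be a finite matroid of rank $K\ge2$ without loops. We call the elements of $\mathbb S$ *symbols* and the members of $\mathbb X$ *feasible*. The problem is to maximize $f(S)$ subject to $S\in\mathbb X$, and $O_K$ denotes an optimal basis. We write $\mathbb S(S)$ for the set of symbols $s\notin S$ such that $S\cup\{s\}$ is feasible.

**Definition 1.** Put $G_i=\{g_1,\dots,g_i\}$ and $\Delta_i(s)=f(G_i\cup\{s\})-f(G_i)$. The sequence $g_1,\dots,g_K$ is a *greedy solution* if each $g_{i+1}$ maximizes $\Delta_i$ over $\mathbb S(G_i)$. An *instance* consists of a matroid, a function $f$, and a greedy solution.

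**Definition 2.** In a *coverage instance*, each symbol covers a set in a finite measure space, and $f(S)$ is the measure covered by $S$. Such functions are monotone and submodular.

We use the following exchange property ([2, Lemma 2.2]; see also [14]). The basis $O_K$ can be ordered as $o_1,\dots,o_K$ so that

$$
o_j\in\mathbb S(G_{j-1})\ \text{ for all } j,\qquad o_j=g_j\ \text{ whenever } g_j\in O_K. \tag{2}
$$

## IV. Notation

Following [1], we work with the reciprocal forms $\gamma_G=1/(1-\alpha_G)$ and $\gamma_G'=1/(1-\alpha_G')$. We adopt the convention $\infty\cdot0=\infty$.

**Definition 3.** The constants $\gamma_G,\gamma_G'\in[1,\infty]$ are the least values for which

$$
\begin{aligned}
f(s)&\le\gamma_G\,\Delta_i(s) &&\text{for all } 0\le i<K \text{ and } s\in\mathbb S(G_i),\\
f(s)&\le\gamma_G'\,\Delta_{K-1}(s) &&\text{for all } s\in\mathbb S\setminus G_{K-1}.
\end{aligned}
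$$

**Remark 1.** Both constants involve only sets with at most $K$ symbols. On a uniform matroid, $\gamma_G'\le\gamma_G$.

Fix an integer $1\le h\le K$ and parameters $1\le\eta\le\gamma\le\infty$. Write $\theta=h/K$, $x_+=\max\{x,0\}$, and $[y]_a^b=\min\{\max\{y,a\},b\}$.

**Definition 4.** A *profile* is a sequence $\rho_1\ge\dots\ge\rho_K\ge0$ with $\rho_1>0$, together with a partition $\{1,\dots,K\}=C\sqcup D$ in which $K\in D$. Set

$$
\rho_{K+1}=0,\qquad F_i=\sum_{j\le i}\rho_j,\qquad t_j=\max\{j,h\},\qquad \ell_j=\rho_{t_j}.
$$

The *threshold function* of the profile is $\Phi(y)=\sum_{j=1}^K\phi_j(y)$ for $y\ge0$, where

$$
\phi_j(y)=
\begin{cases}
[y]_{\rho_j}^{\gamma\rho_j}, & j\in C,\\[2pt]
\rho_j\mathbf 1\{y<\rho_j\}+[y]_{\ell_j}^{\eta\ell_j}, & j\in D.
\end{cases}
$$

The profile of an instance is given by $\rho_j=\Delta_{j-1}(g_j)$ and $C=\{j<K: g_j\in O_K\}$. For submodular $f$, the greedy rule makes these increments nonincreasing.

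## V. Sharp Last-Step Performance Bounds

### A. Main Results

We first show that threshold functions describe the worst case exactly. Two lemmas then supply a good random threshold and a bad profile, and the theorems follow by matching them.

**Assumptions:**

- $\mathbf A_1$: $f$ is monotone and submodular on $2^{\mathbb S}$, with $f(\varnothing)=0$ and $f(O_K)>0$.
- $\mathbf A_2$: Every set of at most $h$ symbols is feasible, that is, the girth exceeds $h$.
- $\mathbf A_3$: $\gamma_G'\le\eta$.
- $\mathbf A_4$: $\gamma_G\le\gamma$.

The choice $h=K$ is a cardinality constraint, and $h=1$ allows every matroid. The choice $\gamma=\infty$ makes $\mathbf A_4$ vacuous.

**Proposition 1.** *Assuming $\mathbf A_1,\dots,\mathbf A_4$, the profile of the instance satisfies $f(G_K)=F_K$ and $f(O_K)\le\Phi(y)$ for all $y\ge0$.*

*Proof.* The first claim is a telescoping sum. For the second, order $O_K$ as in (2), and let $i$ be the number of increments exceeding $y$. Then $\rho_{i+1}\le y$. By $\mathbf A_1$,

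$$
f(O_K)\le f(G_i\cup O_K)\le\sum_{j=1}^K\bigl(\rho_j\mathbf 1\{j\le i\}+\Delta_i(o_j)\bigr).
$$

We show that the $j$th summand is at most $\phi_j(y)$.

Let $j\in C$, so that $o_j=g_j$. If $j\le i$, the summand is $\rho_j=\phi_j(y)$. If $j>i$, then $g_j\in\mathbb S(G_i)$, and the summand is at most

$$
\min\{\rho_{i+1},f(g_j)\}\le\min\{y,\gamma\rho_j\}=\phi_j(y).
$$

Let $j\in D$. By (2) and $\mathbf A_2$, we have $o_j\notin G_{K-1}$ and $o_j\in\mathbb S(G_{t_j-1})$. If $i<t_j$, then $\Delta_i(o_j)\le\rho_{i+1}\le y$. Otherwise $\Delta_i(o_j)\le\Delta_{t_j-1}(o_j)\le\ell_j$. In both cases, $\mathbf A_3$ also gives

$$
\Delta_i(o_j)\le f(o_j)\le\eta\Delta_{K-1}(o_j)\le\eta\Delta_{t_j-1}(o_j)\le\eta\ell_j .
$$

Hence $\Delta_i(o_j)\le[y]_{\ell_j}^{\eta\ell_j}$. ∎

**Proposition 2.** *For every profile, there is a coverage instance satisfying $\mathbf A_1,\dots,\mathbf A_4$ with $f(G_K)=F_K$ and $f(O_K)\ge\inf_{y\ge0}\Phi(y)$.*

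*Proof.* Take symbols $g_1,\dots,g_K$ and an additional symbol $o_j$ for each $j\in D$. For $j\in C$, put $o_j=g_j$. Declare a set feasible if, for every $i$, it contains at most $\max\{i,h\}$ symbols with index at most $i$. These nested constraints define a laminar matroid of rank $K$ that satisfies $\mathbf A_2$. Both $G_K$ and $\{o_1,\dots,o_K\}$ are bases.

For $0\le i\le K$, define the capacities

$$
u_i(j)=
\begin{cases}
\mathbf 1\{i<j\}\min\{\rho_{i+1},\gamma\rho_j\}, & j\in C,\\[2pt]
[\rho_{i+1}]_{\ell_j}^{\eta\ell_j}, & j\in D.
\end{cases}
$$

They are nonincreasing in $i$, and a term-by-term comparison gives

$$
F_i+\sum_j u_i(j)\ge\Phi(\rho_{i+1}). \tag{3}
$$

Take disjoint intervals $I_1,\dots,I_K$ of lengths $\rho_1,\dots,\rho_K$. We build disjoint sets $P_1,\dots,P_K$. Initially, $P_j$ is a private interval of length $u_K(j)$, disjoint from every $I_i$. This length is $\ell_j$ for $j\in D$ and zero for $j\in C$. Then, for $i=K,K-1,\dots,1$:

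- If $i\in C$, add all of $I_i$ to $P_i$.
- If $i\in D$, hand out disjoint pieces of $I_i$ to the sets $P_j$, keeping the length of each $P_j$ at most $u_{i-1}(j)$. Stop when $I_i$ is exhausted or all these capacities are reached.

After $I_i$ is processed, every $P_j$ has length at most $u_{i-1}(j)$. For $i\in C$, this holds because $u_i(i)=0$ and $u_{i-1}(i)=\rho_i$. Let $x_{i-1}$ be the total length at that moment, and let $x_K$ be the initial total. In both cases,

$$
x_{i-1}=\min\Bigl\{x_i+\rho_i,\ \sum_j u_{i-1}(j)\Bigr\}.
$$

Therefore $x_0=\min_{0\le i\le K}\{F_i+\sum_ju_i(j)\}$, which is at least $\inf\Phi$ by (3).

Let $o_j$ cover $P_j$ for every $j$, and let $g_j$ cover $I_j$ for $j\in D$. Then $f(O_K)\ge x_0$. For $j\in C$, we have $I_j\subseteq P_j\subseteq I_1\cup\dots\cup I_j$. Thus $G_i$ covers exactly $I_1\cup\dots\cup I_i$, and consequently

$$
\Delta_i(g_{i+1})=\rho_{i+1},\qquad \Delta_i(o_j)\le u_i(j).
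$$

We check that $g_1,\dots,g_K$ is greedy. For $j\in C$, we have $u_i(j)\le\rho_{i+1}$. For $j\in D$, the symbol $o_j$ is feasible at $G_i$ only if $i<t_j$. In that case $\ell_j\le\rho_{i+1}$, so again $u_i(j)\le\rho_{i+1}$. Finally, $\Delta_i(g_j)=\rho_j\le\rho_{i+1}$ for $j\in D$ with $j>i$.

It remains to check the curvatures. For $j\in D$, the symbol $g_j$ loses no value before it is selected, while $o_j$ has value at most $\eta\ell_j$ and always retains its private length $\ell_j$. Since $K\in D$, this proves $\mathbf A_3$. For $j\in C$, the symbol $g_j$ has value at most $\gamma\rho_j$ and retains at least $\rho_j$ until it is selected. Since $\eta\le\gamma$, assumption $\mathbf A_4$ follows. ∎

**Remark 2.** Ties are inessential. Give $g_j$ an extra private interval of length $(K+2-j)\delta$, and give each remaining symbol one of length $\delta$. The greedy solution becomes unique, $\mathbf A_3$ and $\mathbf A_4$ persist, and the ratio converges to its original value as $\delta\to0$.

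We will average Proposition 1 over the following distribution.

**Lemma 1.** *Let $1<z\le Z$, and put $\varepsilon=1/(Z-1)$ and $\Lambda=1+\varepsilon=\varepsilon Z$. Let $Y$ have an atom of mass $\varepsilon(Z-z)$ at $0$ and density $\varepsilon z/y^2$ on $[1,z]$. Then $\mathbb EY=\varepsilon z\ln z$, and*

$$
\mathbb E\,[Y]_1^w=\varepsilon(Z-w+z\ln w)\qquad\text{for }1\le w\le z, \tag{4}
$$

$$
\rho\,\mathbb P(Y<\rho)\le\Lambda\rho-\varepsilon z\qquad\text{for }\rho\ge1. \tag{5}
$$

*Proof.* The total mass is $\varepsilon(Z-z)+\varepsilon(z-1)=1$, and the mean follows by integration. For $p\ge1$, we have $\mathbb P(Y\ge p)=\varepsilon(z/p-1)_+$, which gives (5). Equation (4) follows from $\mathbb E[Y]_1^w=1+\int_1^w\mathbb P(Y\ge p)\,dp$. ∎

**Lemma 2.** *Suppose that $1\le\eta\le z\le e$, $0<\mu\le\theta$, and*

$$
\mu\ln\eta+(1-\mu)\ln z=\mu+\theta-1. \tag{6}
$$

*Then some coverage instance satisfies $\mathbf A_1,\mathbf A_2,\mathbf A_3$ and*

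$$
\frac{f(G_K)}{f(O_K)}\le1-\frac{\mu}{\mu\eta+(1-\mu)z}+O(1/K),
$$

*with an absolute implied constant. If $h=K$, the instance also has $\gamma_G\le z$.*

*Proof.* Take $\gamma=z$ if $h=K$, and $\gamma=\infty$ otherwise. Put $v=\mu\eta+(1-\mu)z$ and $m=\lfloor\mu K\rfloor$. Let $D=\{1,\dots,m\}\cup\{K\}$, and let $C$ be its complement. For $y\ge1$, define

$$
N(y)=K\bigl(\mu\,(\ln(\eta/y))_++(1-\mu)\,(\ln(z/y))_+\bigr).
$$

This function is continuous, and it is strictly decreasing where it is positive. By (6), $N(1)=K(\mu+\theta-1)\le\mu K\le h$.

For $j<N(1)$, define $\rho_j$ by $N(\rho_j)=j$. Put $\rho_j=1$ for the other $j\le h$, and $\rho_j=0$ for $j>h$. Then $\rho_h=1$, and every increment exceeding $1$ has index at most $m$.

For $y\ge1$, the count $T(y)=|\{j:\rho_j>y\}|$ differs from $N(y)$ by at most one, and both vanish for $y\ge z$. Hence, uniformly in $y\ge1$,

$$
\sum_{\rho_j>y}\rho_j=yT(y)+\int_y^\infty T(u)\,du
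=K\bigl(\mu(\eta-y)_++(1-\mu)(z-y)_+\bigr)+O(1). \tag{7}
$$

There are $h-N(1)+O(1)=K(1-\mu)+O(1)$ increments equal to $1$. Together with (7) at $y=1$, this gives $F_K=K(v-\mu)+O(1)$.

For $y<1$, we have $\Phi(y)\ge F_K+m\ge Kv-O(1)$. For $y\ge1$, equation (7) gives

$$
\Phi(y)\ge\sum_{\rho_j>y}\rho_j+m\min\{y,\eta\}+|C|\min\{y,z\}\ge Kv-O(1).
$$

Since $v\ge1$, Proposition 2 completes the proof. ∎

We can now state what the last step certifies.

**Theorem 1.** *Put $L=\ln\eta$, and define*

$$
Z(\theta,\eta)=
\begin{cases}
2, & \text{(a) }\ \theta\le\frac12,\\[4pt]
e^{2\theta-1}/\theta, & \text{(b) }\ \theta>\frac12,\ \ L\ge2\theta-1,\\[4pt]
\eta+\dfrac{1-\theta}{\theta}\exp\dfrac{2\theta-1-\theta L}{1-\theta}, & \text{(c) }\ \theta+1-\frac1\theta\le L<2\theta-1,\\[8pt]
\eta+e^{\theta}(\theta-L), & \text{(d) }\ L<\theta+1-\frac1\theta.
\end{cases}
$$

*Assuming $\mathbf A_1,\mathbf A_2,\mathbf A_3$, we have*

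$$
\frac{f(G_K)}{f(O_K)}\ge1-\frac1{Z(\theta,\eta)}.
$$

*For every $K$, $h$, and $\eta$, some coverage instance satisfying these assumptions has ratio at most $1-1/Z(\theta,\eta)+O(1/K)$, with an absolute implied constant.*

*Proof.* Take $\gamma=\infty$, and write $Z=Z(\theta,\eta)$.

*1) Case (a).* Proposition 1 gives $f(O_K)\le\Phi(0)=F_K+\sum_{j\in D}\ell_j\le2F_K$. For sharpness, take $\rho_j=\mathbf 1\{j\le h\}$ and $D=\{1,\dots,h\}\cup\{K\}$, so that $F_K=h$. We have $\Phi(y)\ge2h$ for $y<1$ and $\Phi(y)\ge K-1$ for $y\ge1$. Proposition 2 gives the ratio $1/2$ if $K>2h$, and a ratio at most $h/(2h-1)$ if $K=2h$.

*2) Parameters for the other cases.* Here $\theta>1/2$. Put $\bar\eta=\min\{\eta,e^{2\theta-1}\}$ and $\kappa=(1-\theta)/\theta$, and choose

$$
(\ln z,\ \mu)=
\begin{cases}
(2\theta-1,\ \theta) & \text{in case (b)},\\[2pt]
\bigl(\frac{2\theta-1-\theta L}{1-\theta},\ \theta\bigr) & \text{in case (c)},\\[2pt]
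\bigl(\theta,\ \frac1{1+\theta-L}\bigr) & \text{in case (d)}.
\end{cases}
$$

The inequalities defining the cases give $z>1$, $\bar\eta\le z\le e^\theta$, and $0<\mu\le\theta$. Substitution shows that (6) holds with $\bar\eta$ in place of $\eta$, and that

$$
Z=\bar\eta+\frac{1-\mu}{\mu}\,z=\bar\eta+z(1-\ln\bar\eta-\kappa\ln z). \tag{8}
$$

Lemma 2, applied with $\bar\eta$, now proves sharpness.

Since $\ln z\le\theta$, we have

$$
1-\ln z\ge\kappa\ln z. \tag{9}
$$

By (8) and (9), $Z\ge\bar\eta+z\ln(z/\bar\eta)\ge z$, where the last step uses $\ln x\ge1-1/x$. Equation (8) also gives $Z\le\bar\eta+z\le2z$.

*3) The lower bound.* If $\rho_h=0$, then every $\ell_j$ vanishes, so $f(O_K)\le\Phi(0)=F_K$. Otherwise, scale $f$ so that $\rho_h=1$. Take $Y$ from Lemma 1, and write $M=\mathbb EY=\varepsilon z\ln z$. We bound $\mathbb E\phi_j(Y)$ for three kinds of indices.

Let $j\le h$ and $j\in D$. Then $\rho_j\ge1$ and $\ell_j=1$. Also $[Y]_1^\eta=[Y]_1^{\bar\eta}$, because either $\eta=\bar\eta$ or $z=\bar\eta$. By (4), (5), and (8),

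$$
\mathbb E\phi_j(Y)\le\Lambda\rho_j-\varepsilon z+\varepsilon(Z-\bar\eta+z\ln\bar\eta)=\Lambda\rho_j-\kappa M.
$$

Let $j\le h$ and $j\in C$. Then $\phi_j(Y)=\max\{Y,\rho_j\}\le\rho_j-1+[Y]_1^z$. By (4), (9), and $\rho_j\ge1$,

$$
\mathbb E\phi_j(Y)\le\rho_j+\varepsilon-\varepsilon z(1-\ln z)\le\Lambda\rho_j-\kappa M.
$$

Let $j>h$. Then $\ell_j=\rho_j\le1$. Whether $j$ lies in $C$ or in $D$, we have $\phi_j(0)\le2\rho_j$, and $\phi_j(y)\le y$ for $y\ge1$. Since $Z\le2z$,

$$
\mathbb E\phi_j(Y)\le2\varepsilon(Z-z)\rho_j+M\le\Lambda\rho_j+M.
$$

Summing over $j$ and using $\kappa h=K-h$, we obtain $f(O_K)\le\mathbb E\Phi(Y)\le\Lambda F_K$. Finally, $1/\Lambda=1-1/Z$. ∎

**Remark 3.** The function $Z$ is continuous in $\eta$, and $\partial Z/\partial\eta=1-z/\eta<0$ in cases (c) and (d). Thus, for fixed $\theta$ and $K\to\infty$, the last step improves the curvature-free guarantee if and only if

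$$
\alpha_G'<1-e^{1-2\theta}.
$$

For $\alpha_G'=0$ and $\theta\ge(\sqrt5-1)/2$, the sharp ratio is $\theta e^\theta/(1+\theta e^\theta)$. Table I lists some values.

**Table I.** The guarantee $1-1/Z(\theta,\eta)$.

| | $\eta=1$ | $\eta=1.5$ | $\eta=2$ | $\eta=\infty$ |
|---|---|---|---|---|
| $\theta=1$ | 0.731 | 0.679 | 0.647 | 0.632 |
| $\theta=0.9$ | 0.689 | 0.632 | 0.601 | 0.596 |
| $\theta=0.75$ | 0.614 | 0.551 | 0.545 | 0.545 |
| $\theta\le0.5$ | 0.500 | 0.500 | 0.500 | 0.500 |

On arbitrary matroids, $\gamma_G'$ alone gives nothing beyond $1/2$. The next theorem shows that it becomes informative once $\gamma_G$ is finite.

**Theorem 2.** *Assume $\mathbf A_1,\mathbf A_3,\mathbf A_4$ with $1\le\eta<\gamma<\infty$.*

*1) On every matroid, with $\lambda=\min\{\eta,2\}$,*

$$
\frac{f(G_K)}{f(O_K)}\ge\frac{1+\gamma-\lambda}{2\gamma-\lambda}.
$$

*2) On a uniform matroid, if $\gamma\le e$,*

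$$
\frac{f(G_K)}{f(O_K)}\ge1-\frac{\ln\gamma}{\eta\ln\gamma+\gamma(1-\ln\eta)}.
$$

*Each right-hand side is the infimum of the ratio over the stated instances of all ranks, even when only coverage instances are allowed.*

*Proof.* 1) Take $h=1$, so that $\ell_j=\rho_j$. Let $F_C$ and $F_D$ be the sums of the increments over $C$ and $D$. Proposition 1 at $y=0$ and at large $y$ gives

$$
f(O_K)\le F_C+2F_D,\qquad f(O_K)\le\gamma F_C+\eta F_D.
$$

If $\eta\ge2$, the first inequality suffices. Otherwise, multiply it by $\gamma-\eta$ and add the second to obtain

$$
(1+\gamma-\eta)f(O_K)\le(2\gamma-\eta)(F_C+F_D).
$$

For sharpness, fix an integer $q\ge\gamma$ and let $n$ be large. Form a profile from the following increments, in this order:

- for each $k=0,\dots,n-1$, a group of $q^k$ increments equal to $q^{-k}$, with indices in $D$;
- increments equal to $q^{-n}$, with indices in $C$, whose sum $F_C$ is within $1$ of $(2-\lambda)n/(\gamma-1)$;
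- one zero increment, with index in $D$.

Group $k$ contributes $2$ to $\Phi(y)$ if $y<q^{-k}$, contributes $\eta$ if $y\ge\eta q^{-k}$, and contributes at least $1$ in between. The intervals $[q^{-k},\eta q^{-k})$ are disjoint. So the groups always contribute at least $\lambda n-1$ in total, and they contribute $2n$ if $y<q^{1-n}$. The indices in $C$ always contribute at least $F_C$, and they contribute $\gamma F_C$ if $y\ge q^{1-n}$. Hence

$$
\inf\Phi\ge\min\{2n+F_C,\ \lambda n-1+\gamma F_C\}\ge\frac{2\gamma-\lambda}{\gamma-1}\,n-(\gamma+1),
$$

whereas $F_K=n+F_C\le\frac{1+\gamma-\lambda}{\gamma-1}\,n+1$. Apply Proposition 2 and let $n\to\infty$.

2) Take $h=K$. As in Theorem 1, we may assume $\rho_K=1$, so every $\ell_j=1$. Put

$$
z=\frac{\gamma}{\ln\gamma}\ge\gamma,\qquad Z=\eta+z(1-\ln\eta).
$$

Since $(\ln x)/x$ increases on $[1,e]$, we have $z\ln\eta\le\eta$, and therefore $Z\ge z$. Take $Y$ from Lemma 1. For $j\in D$, (4) and (5) give

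$$
\mathbb E\phi_j(Y)\le\Lambda\rho_j+\varepsilon(Z-z-\eta+z\ln\eta)=\Lambda\rho_j.
$$

For $j\in C$, we have $\phi_j(Y)=\rho_j[Y/\rho_j]_1^\gamma\le\rho_j[Y]_1^\gamma$, so (4) gives

$$
\mathbb E\phi_j(Y)\le\rho_j\,\varepsilon(Z-\gamma+z\ln\gamma)=\Lambda\rho_j.
$$

The ratio is therefore at least $1-1/Z$, which is the stated bound. For sharpness, apply Lemma 2 with $\theta=1$, with $\gamma$ in the role of $z$, and with $\mu=\ln\gamma/(1+\ln\gamma-\ln\eta)$. ∎

**Remark 4.** Both bounds strictly exceed $1/\gamma$, the limit of the guarantee that (1) gives under $\mathbf A_4$. For $\alpha_G'=0$, part 1) replaces $1-\alpha_G$ by $1/(1+\alpha_G)$. On uniform matroids with $\gamma\ge e$, Theorem 1 is already sharp, because its examples have $\gamma_G\le e$.

### B. Counterexamples

If (1) held for $\alpha_G'$, then $\alpha_G'=0$ would imply that $G_K$ is optimal. The following examples refute this and can be checked by hand.

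**Example 1 (cardinality constraint).** Let $K=4$, and give the points $1,\dots,6$ the weights $13,14,14,12,11,10$. The symbols cover

$$
a=\{2,3\},\quad b=\{1,2\},\quad c=\{3,4\},\quad d=\{5\},\quad d'=\{6\}.
$$

The unique greedy solution is $a,b,c,d$, with value $28+13+12+11=64$. Neither $d$ nor $d'$ loses any value, so $\alpha_G'=0$. However, $f(\{b,c,d,d'\})=74$.

**Example 2 (partition matroid).** Let $\mathbb S=\{w,x,y,z\}$, and forbid only the sets containing both $w$ and $x$, so that $K=3$. Let $w$ and $y$ share a point of weight $1$. Give $w,x,y,z$ private points of weights $3\delta,1,2\delta,\delta$, where $\delta>0$ is small. The unique greedy solution is $w,y,z$, with value $1+6\delta$, and again $\alpha_G'=0$. However, $f(\{x,y,z\})=2+3\delta$.

In both examples, an optimal symbol loses value and is then selected before the last step, so $\alpha_G'$ never inspects it. The overlap between $G_K$ and $O_K$, which improves the guarantees of [6], is the cause of the failure here.

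Changing the algorithm does not rescue the assertion. We use the following form of Feige's theorem [15, Theorem 5.3 and its proof]. For every $\delta>0$, given $k$ and a family of subsets of size $n/k$ of an $n$-point universe, it is NP-hard to distinguish whether some $k$ sets cover the universe or every $k$ sets cover at most $(1-e^{-1}+\delta)n$ points.

**Proposition 3.** *Consider cardinality-constrained coverage instances supplied with a greedy solution for which $\alpha_G'=0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a constant ratio greater than $1-1/(5e)$ on them.*

*Proof.* Take such a family and give each point weight $k/n$, so that each set has value $1$. On new points of unit weight, add $k$ disjoint copies of the symbols $a,b,c$ of Example 1 and one copy of $d$. Let $K=3k+1$. Selecting all copies of $a$, then those of $b$ and $c$, and finally $d$ is a greedy solution with $\alpha_G'=0$.

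In the first case, the cover, the copies of $b$ and $c$, and $d$ have total value $5k+1$. In the second case, a solution using $r$ sets of the family has value at most

$$
(1-e^{-1}+\delta)k+(r-k)_++\min\{4k,2(K-r)\}+1\le(5-e^{-1}+\delta)k+2.
$$

A ratio above $1-1/(5e)$ would distinguish the cases for small $\delta$ and large $k$. Bounded $k$ can be handled by enumeration. ∎

**Remark 5.** Theorem 1 does not extend to the monotone string submodular functions of [1]. Take the repetition-free strings on $K\ge3$ symbols. Give $g_1,\dots,g_{K-1}$ weight $W>1$ and give $g_K$ weight $1$. Let $f(S)=W+|S|-1$ if $S$ begins with $g_1$, and let $f(S)$ be the total weight of $S$ otherwise. This function is forward monotone and has diminishing returns along prefixes. The string $g_1\cdots g_K$ is greedy and has $\gamma_G'=1$. Its ratio is $(W+K-1)/((K-1)W+1)$, which tends to $1/(K-1)$ as $W\to\infty$.

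## VI. Applications

### A. Sensor Coverage

We place $K$ sensors, at most one per site, to maximize the expected mass of detected events. One hot spot of mass $K(1-1/K)^{1-K}$ is visible from $K-1$ sites. Sensors at these sites detect its events independently, each with probability $1/K$. There are also $K$ isolated spots of unit mass. Each is detected with certainty from either of two sites of its own.

The greedy scheme fills the hot-spot sites and then takes one isolated site. Thus $\rho_j=(1-1/K)^{j-K}$ and $\gamma_G'=1$, while the duplicated sites make the total curvature equal to one. As $K\to\infty$,

$$
\frac{f(G_K)}K\to e-1,\qquad \gamma_G=\frac{\rho_1}{\rho_{K-1}}\to e,\qquad \frac{B_s}K=\frac{(K-1)\rho_1+1}{K}\to e.
$$

The online bound [9] adds the $K$ largest increments at $G_i$ to $f(G_i)$. For $i<K$, it equals $F_i+(K-1-i)\rho_{i+1}+i+1$, and for $i=K$ it equals $F_K+K$. Its minimum over $i$, divided by $K$, tends to

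$$
e-\max_{0\le t\le1}t\,(e^{1-t}-1)\approx2.388 .
$$

**Table II.** Certified ratios for this problem as $K\to\infty$.

| Bound | Ratio |
|---|---|
| Greedy curvature (1) | 0.368 |
| Class bound [3]; total curvature [2] | 0.632 |
| $f(G_K)/B_s$ [1] | 0.632 |
| Online bound at the best step [9] | 0.720 |
| Theorem 1 | 0.731 |

So $B_s$ does not dominate the corrected last-step bound, although it dominates (1). On other instances $B_s$ is the stronger of the two, and methods that use more function values, such as [11], [12], can certify more. Our sharpness statements concern what the curvature constants imply.

### B. Social Welfare Maximization

Assigning items to at least two agents is a partition matroid problem with $h=1$. Example 2 is such a problem. The symbols $w,y,z$ assign three items to the first agent, $x$ assigns the first item to the second agent, and the second agent values nothing else. Hence, even with two agents and three items, $\alpha_G'=0$ certifies only $1/2$.

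Theorem 2 still applies to submodular utilities. For example, a run with $\alpha_G=1/2$ and $\alpha_G'=0$ achieves at least $2/3$ of the optimal welfare, whereas (1) gives $1/2+1/(2K)$.

## VII. Conclusion and Future Work

The last-step bound asserted in [2] is false. Theorem 1 replaces it with a bound that is sharp up to $O(1/K)$ for every girth, and Theorem 2 determines what the last step adds to the full greedy curvature on uniform and on arbitrary matroids.

Two questions remain. Propositions 1 and 2 characterize the worst case for finite $\gamma$ and intermediate girth, but we have no closed form there. The best ratio attainable in polynomial time under a cardinality constraint with $\alpha_G'=0$ is also unknown. Assuming $\mathrm P\ne\mathrm{NP}$, our results place it between $e/(e+1)$ and $1-1/(5e)$.
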